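# Minimax-Optimal Counterfactual Learning To Rank for Query Autocompletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utility-aware query autocompletion uses biased click logs to rank query suggestions by the quality of the documents they retrieve. Its existing generalization bound requires all propensity ratios to be at most $B$. The bound is linear in $B$, is quadratic in the size of the query universe, and covers only a pairwise loss. We show that, for VC classes, the same learner achieves the square root of both factors, and that no learner does better. We then remove the boundedness assumption and determine the minimax rate, up to universal constants, for every nonincreasing choice of position weights and every distribution of the ratio on $[2,\infty]$. Empirical risk minimization can fail in this generality. A trimmed version attains the rate without knowing the distribution.

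## 1 Introduction

A query autocompletion system is useful to the extent that its suggestions lead to good documents. Block, Kidambi, Hill, Joachims and Dhillon [1] proposed to train for this goal directly. They estimate the utility of $K$ candidate queries by inverse propensity scoring and fit a ranker by empirical risk minimization (ERM) of a pairwise loss. Their main result [1, Theorem 11] bounds the expected excess loss after $n$ sessions by

$$4B\,(\rho_n/K)^2\,\mathfrak R_n. \tag{1}$$

Here $B$ bounds the propensity ratios, $\rho_n$ measures the number of queries, and $\mathfrak R_n$ is the Rademacher complexity of comparing two queries. If each such comparison has VC dimension $d_0$, the worst-case order of (1) is $B(\rho_n/K)^2\sqrt{d_0/n}$.

This guarantee has three limitations. It becomes informative only after about $B^2(\rho_n/K)^4d_0$ sessions. One rare context with a badly placed document can make $B$ infinite. Finally, it does not cover the position-weighted utility by which these systems are evaluated.

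Our contributions address each of these.

- For the same ERM we prove the bound $C\sqrt{BD/n}$, where $D=\min\{d,\,d_0(\rho_n/K)^2\}$ and $d$ is the VC dimension of all comparisons together. In particular, the linear dependence on $B$, described in [1] as unavoidable, can be avoided. The theorem extends to unbounded ratios.
- We give a guarantee for every position-weighted utility. For the average utility of the top $k\le K/2$ suggestions and bounded ratios, it is $C\sqrt{Bd\log(eK/k)/n}$.
- We prove matching lower bounds within the click model. They hold at every sample size, and for learners that may return rankers outside the class.

After reviewing related work, we define the model and a measure of overlap. We then present the upper bounds, followed by the lower bounds. Appendix A contains the proofs.

### 1.1 Related Work

**Generalization in ranking**: The estimator of [1] builds on counterfactual learning to rank [2]. Clémençon et al. [3] analyze pairwise losses by writing them as averages of simpler sums. Our random thinning of the query universe is a variant of this device. Tewari and Chaudhuri [4] obtain bounds independent of list length for Lipschitz surrogate losses, whereas we treat the discontinuous metric itself. The bounds of El Balghiti et al. [5] cover linear objectives with full information. They multiply a Natarajan dimension by the logarithm of the number of decisions, which is $\log\binom Kk$ for top-$k$ selection.

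**Counterfactual learning**: Under uniform overlap, sharp rates are known for policies that select one action [6, 7, 8]. The second-moment bounds of [7, 8] already give square-root dependence on the overlap constant in that setting. Pessimistic methods [9, 10, 11] need only the optimal policy to be covered. Their guarantees carry additional logarithms or concern finite classes, and are not comparable to ours. For evaluating one bandit policy, Ma et al. [12] characterize the minimax risk under arbitrary overlap by a bias–variance tradeoff. Our function $\Psi$ is an analogue of that tradeoff.

**Robust estimation**: Comparing a trimmed mean with a clipped mean, uniformly over a class, is an idea from [13, 14]. The new ingredients here are two bounds in terms of discordant pairs, which produce $\log(eK/k)$, and a construction that is hard at all positions simultaneously.

## 2 Problem Setup

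Each context $x$ has a known set $Q(x)\subseteq\mathcal Q$ of $K\ge2$ candidate queries. A query $q$ lists documents at distinct positions $\operatorname{rank}_q(a)$. The known propensities $p_1,p_2,\dots$ sum to at most one, and $p_\infty=0$. Write $\pi_q(a)=p_{\operatorname{rank}_q(a)}$. Given unknown relevances $r(x,a)\in[0,1]$, the utility of a query is

$$u(x,q)=\sum_a\pi_q(a)r(x,a)\le1.$$

**Definition 1.** The log consists of $n$ i.i.d. sessions $z_1,\dots,z_n$. A session draws a context $x$ and a logged query $\bar q\in Q(x)$. It records a click on $a$ with probability $\pi_{\bar q}(a)r(x,a)$, and no click with the remaining probability. We set $\hat u(q)=\pi_q(a)/\pi_{\bar q}(a)$ if $a$ is clicked, and $\hat u(q)=0$ if there is no click.

As in the proofs of [1], a session has at most one click, and sessions without clicks are counted.

A ranker $S$ orders $Q(x)$. Let $S(x,q,q')$ be $1$ if $q$ precedes $q'$ and $-1$ otherwise. The pairwise loss, signed so that smaller is better, is

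$$L(S)=-\mathbb E\Big[\tbinom K2^{-1}\sum_{\{q,q'\}\subseteq Q(x)}\big(u(x,q)-u(x,q')\big)S(x,q,q')\Big].$$

Replacing $u$ by $\hat u$ and $\mathbb E$ by the sample mean $P_n$ gives $\hat L$. The ERM $S_n$ minimizes $\hat L$ over a class $\mathcal F$.

For weights $w_1\ge\dots\ge w_K$, the position-weighted utility is

$$U_w(S)=\mathbb E\sum_{j=1}^K w_j\,u(x,S_j(x)),$$

where $S_j(x)$ is the query in position $j$. The choice $w_j=(K+1-2j)/\binom K2$ gives $U_w=-L$. The choice $w_j\propto\mathbf 1\{j\le k\}/j$ gives the metric Utility@$k$ of [1].

**Definition 2.** Let $d\ge1$ bound the VC dimension of the functions $(x,q,q')\mapsto S(x,q,q')$, $S\in\mathcal F$. Let $d_0\ge1$ bound the VC dimension of $x\mapsto S(x,q,q')$ for each fixed pair. In both cases $q,q'\in Q(x)$. Let $\rho_n=\mathbb E\,|\bigcup_iQ(x_i)|$.

Our $\rho_n$ agrees with that of [1] when every candidate has positive utility. Irrelevant candidates are left out of the count in [1], but a bound based on fixed pairs must include them. If one relevant query faces a fresh irrelevant query in each context, an ERM over context-free orders may misorder every unseen pair.

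We assume that $\mathcal F$ is countable and that empirical optima are attained. The letters $c,C$ denote positive universal constants, and $a\wedge b=\min\{a,b\}$.

## 3 Utility Estimation Without Uniform Overlap

We replace the worst-case propensity ratio by its distribution.

**Definition 3.** The overlap ratio $W\in[1,\infty]$ of a session is the larger of $1$ and $\sup\pi_q(a)/\pi_{\bar q}(a)$. The supremum runs over $q\in Q(x)$ and documents with $\pi_q(a)r(x,a)>0$. For $s>0$, let $\Psi(s)$ be the solution $\varepsilon\in(0,1]$ of

$$\varepsilon=\mathbb E\min\{1,\,sW/\varepsilon\}. \tag{2}$$

The right side is continuous and nonincreasing in $\varepsilon$, and equals one for $\varepsilon\le s$. Hence the solution exists and is unique.

The assumption of [1] is $W\le B$. Equation (2) always gives $\Psi(s)\le\sqrt{s\,\mathbb EW}$, and it gives $\Psi(s)=1\wedge\sqrt{sB}$ when $W\equiv B$. If $\mathbb P(W>t)=t^{-a}$ with $0<a<1$, then $\Psi(s)$ has order $s^{a/(1+a)}$ as $s\to0$. In general, $\Psi(s)\to\mathbb P(W=\infty)$ as $s\to0$.

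**Proposition 4.**

(a) *Conditionally on $(x,\bar q)$, every $q\in Q(x)$ and $\tau>0$ satisfy $\mathbb E\hat u(q)\le1$, $\mathbb E(\hat u(q)\wedge\tau)^2\le W\wedge\tau$, and*
$$\mathbb E(\hat u(q)-\tau)_+\le u(x,q)-\mathbb E[\hat u(q)\wedge\tau]\le\mathbf 1\{W>\tau\}.$$

(b) *If $\varepsilon=\Psi(s)$ and $\tau=\varepsilon/s$, then $\mathbb E[W\wedge\tau]=\varepsilon\tau$ and $\mathbb P(W>\tau)\le\varepsilon$.*

(c) *For $\lambda\ge1$, $\Psi(s)\le\Psi(\lambda s)\le\sqrt\lambda\,\Psi(s)$. Making $W$ stochastically larger cannot decrease $\Psi$.*

## 4 Generalization Under the Pairwise Loss

Our first theorem concerns the unmodified learner of [1]. Let

$$\mathfrak R_m=\sup_{q\ne q'}\mathbb E\sup_{S\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_iS(x_i,q,q'),$$

where the $\sigma_i$ are independent random signs and terms with $\{q,q'\}\not\subseteq Q(x_i)$ are zero. Define $\overline{\mathfrak R}_m$ in the same way, but with an independent uniform pair from $Q(x_i)$ in the $i$-th term.

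**Theorem 5.**

(a) *With $D=\min\{d,\,d_0(\rho_n/K)^2\}$,*
$$\mathbb EL(S_n)-\inf_{\mathcal F}L\le C\,\Psi(D/n)\le C\sqrt{D\,\mathbb EW/n}.$$

(b) *For any class $\mathcal F$, any $B\in[1,n]$ and $m=\lceil n/B\rceil$,*
$$\mathbb EL(S_n)-\inf_{\mathcal F}L\le24\min\big\{\overline{\mathfrak R}_m,\ (|\mathcal Q|/K)^2\mathfrak R_m\big\}+8\,\mathbb P(W>B).$$

When $W\le B$, part (a) replaces $B(\rho_n/K)^2$ by its square root. If parameters are shared across queries, the size of the universe disappears. For example, linear scores on $d$ features, with ties broken in a fixed order, give $C\sqrt{Bd/n}$ for every $K$ and $\mathcal Q$.

Part (b) is a distribution-dependent form that needs no VC assumption. Since $m\mathfrak R_m$ is nondecreasing in $m$, the term $\mathfrak R_{\lceil n/B\rceil}$ never exceeds the term $B\mathfrak R_n$ of (1).

## 5 Generalization Under Position-Weighted Utility

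The pairwise loss averages over all candidates, which dampens the effect of one large estimate. A metric that concentrates on the top of the list has no such protection.

**Proposition 6.** *For each $n\ge4$ there is an instance with $K=n+1$, $d=1$ and $\mathbb EW\le2$ on which every maximizer of the empirical Utility@1 has expected regret at least $1/10$.*

We therefore trim each cutoff of the list separately. For $1\le k<K$, put

$$\beta_k=w_k-w_{k+1},\qquad \bar k=k\wedge(K-k),\qquad\Lambda_k=\log(eK/\bar k).$$

If $k\le K/2$, let $f_{k,S}(z)$ be the average of $\hat u$ over the first $\bar k$ queries of $S$, and set $\chi_k=1$. Otherwise use the last $\bar k$ queries and set $\chi_k=-1$.

Let $T_m(f)$ be $1/n$ times the sum of $f(z_1),\dots,f(z_n)$ after deleting the $m$ largest terms. It is zero if $m\ge n$. With a universal constant $C_0$ fixed in the proof, define

$$\tilde S_n\in\arg\max_{S\in\mathcal F}\sum_{k=1}^{K-1}\chi_k\beta_k\bar k\;T_{\lceil C_0d\Lambda_k\rceil}(f_{k,S}).$$

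This rule uses no information about the distribution of $W$.

**Theorem 7.** *For all nonincreasing weights $w$,*
$$\sup_{\mathcal F}U_w-\mathbb EU_w(\tilde S_n)\le C\mathcal M,\qquad\text{where}\quad\mathcal M=\sum_{k=1}^{K-1}\beta_k\,\bar k\;\Psi\Big(\frac{d\Lambda_k}n\Big).$$

For $k\le K/2$, Proposition 4(c) and $\sum_{j\le k}\log(k/j)\le k$ show that $\sum_{j\le k}\Psi(d\Lambda_j/n)$ is within a factor of two of $k\Psi(d\Lambda_k/n)$. So if $w_j=0$ for $j>K/2$, then $\mathcal M$ is within a factor of two of

$$\sum_jw_j\,\Psi\Big(\frac{d\log(eK/j)}n\Big).$$

In other words, position $j$ has effective dimension $d\log(eK/j)$. On the instance of Proposition 6, the trimmed learner has regret $O(\sqrt{\log(n)/n})$.

## 6 Lower Bounds

A *system* specifies the propensities, document lists, candidate sets and the law of $(x,\bar q)$. The learner may know the system, use randomness, and return any ranker. Regret is measured against the best ranker in $\mathcal F$.

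**Theorem 8.** *Fix $n,d,d_0\ge1$ and $K\ge2$.*

(a) *Let $w$ be nonincreasing, let $\nu$ be any law on $[2,\infty]$, and compute $\mathcal M$ from $\nu$. There are a system and a finite class of dimension at most $d$ with the following property. Every learner has expected $U_w$-regret at least $c\mathcal M$ for some relevance function under which $W$ is stochastically dominated by $\nu$.*

(b) *Let $B\ge2$ and $\rho\ge K$. There are a system with $|\mathcal Q|\le\rho$ and a finite class with dimensions at most $d$ and $d_0$ such that every learner, for some relevance function with $W\le B$, has expected excess pairwise loss at least*
$$c\min\Big\{1,\sqrt{B\min\{d,\,d_0(\rho/K)^2\}/n}\Big\}.$$

*Both statements hold with binary relevances.*

Thus Theorems 5(a) and 7 are optimal up to universal constants, in the worst case over systems and classes with the stated parameters.

## 7 Conclusion

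We have determined the minimax cost of learning a ranking of rankings from clicks. For the pairwise loss, the original ERM is optimal and needs far less data than (1) suggests. For general position weights, trimming attains the optimal rate under unknown overlap. Our results are statistical and assume that the objectives can be optimized. We leave open the sharp dependence on $d_0$ and $\rho_n$ for general weights.

## A Proofs

We use symmetrization, contraction, and the Dudley, Efron–Stein and Pinsker inequalities in their textbook forms [15]. We also need two further results.

**(H)** [16] Under any probability measure, a binary class of VC dimension at most $V$ has a $\delta$-cover in disagreement probability of size at most $e(V+1)(2e/\delta)^V$, for $0<\delta\le1$. With Dudley's inequality, this gives $\mathbb E\sup_f\sum_i\sigma_ia_if_i\le C(V\sum_ia_i^2)^{1/2}$ for a class of sign vectors $f$ of VC dimension $V$.

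**(SB)** [15, Theorem 6.12] Let $Z=\sup_g\sum_ig(z_i)$, with independent $z_i$ and countably many $[0,1]$-valued functions $g$. Then $Z$ is self-bounding, and $\mathbb Ee^{\lambda Z}\le\exp((e^\lambda-1)\mathbb EZ)$.

### A.1 Upper Bounds

**Proof of Proposition 4.** We have $\mathbb E\hat u(q)=\sum_{a:\pi_{\bar q}(a)>0}\pi_q(a)r(x,a)\le u(x,q)\le1$, and the first inequality is an equality when $W<\infty$. Also $\hat u(q)\le W$. These facts give (a).

Equation (2) reads $\varepsilon=\mathbb E[1\wedge(W/\tau)]$, which gives (b).

The monotonicity claims in (c) follow from monotonicity of the right side of (2). At $(\lambda s,\sqrt\lambda\,\Psi(s))$, that right side is at most $\sqrt\lambda\,\Psi(s)$, which proves the remaining claim. ∎

**Proof of Theorem 5.** Fix $\tau>0$, and let $\hat L^\tau$ be the empirical loss computed from $\hat u\wedge\tau$. Clipping is used only in the analysis. By Proposition 4(a), each of $\mathbb E\sup_S|\hat L-\hat L^\tau|$ and $\sup_S|\mathbb E\hat L^\tau-L|$ is at most $2\mathbb P(W>\tau)$.

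Orient each pair $\alpha=(q,q')$ in a fixed way and put $\Delta_i(\alpha)=\hat u_i(q)\wedge\tau-\hat u_i(q')\wedge\tau$. The definition of $S_n$ and symmetrization give

$$\mathbb EL(S_n)-\inf_{\mathcal F} L\le8\mathbb P(W>\tau)+2\mathcal E, \tag{3}$$

where

$$\mathcal E=\mathbb E\sup_S\frac1n\sum_i\sigma_i\tbinom K2^{-1}\sum_{\alpha\subseteq Q(x_i)}\Delta_i(\alpha)S(x_i,\alpha).$$

*Part (a).* Take $\varepsilon=\Psi(D/n)$ and $\tau=n\varepsilon/D$. Let $N=|\bigcup_iQ(x_i)|$. Form a set $R$ by keeping each of these $N$ queries independently with probability $1/K$. Put $\alpha_i=R\cap Q(x_i)$ and $I=\{i:|\alpha_i|=2\}$.

Given the log, the event $i\in I$ has probability $\frac12(1-1/K)^{K-1}\ge1/(2e)$, the same for every $i$. On this event, $\alpha_i$ is a uniform pair from $Q(x_i)$. Let $V$ be the VC dimension of the vectors $(S(x_i,\alpha_i))_{i\in I}$. Jensen's inequality, (H) and Cauchy–Schwarz yield

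$$\mathcal E\le\frac{2e}n\,\mathbb E\sup_S\sum_{i\in I}\sigma_i\Delta_i(\alpha_i)S(x_i,\alpha_i)\le\frac Cn\Big(\mathbb EV\cdot\mathbb E\sum_{i\in I}\Delta_i(\alpha_i)^2\Big)^{1/2}.$$

The last expectation is at most $2n\varepsilon\tau$ by Proposition 4.

Clearly $V\le d$. A shattered set uses each pair from $R$ at most $d_0$ times, so

$$\mathbb EV\le d_0\,\mathbb E\tbinom{|R|}2\le d_0\,\mathbb EN^2/(2K^2).$$

Deleting one session lowers $N$ by at most $K$, and these decrements sum to at most $N$. Efron–Stein therefore gives $\operatorname{Var}N\le K\rho_n\le\rho_n^2$. Hence $\mathbb EV\le D$ and $\mathcal E\le C\sqrt{D\varepsilon\tau/n}=C\varepsilon$. Now (3) and Proposition 4(b) prove (a).

*Part (b).* Take $\tau=B$. By Jensen's inequality, $\mathcal E$ can only increase if the $i$-th average over pairs is replaced by one independent uniform pair $\alpha_i$. Absorb the sign of $\Delta_i(\alpha_i)$ into $\sigma_i$. By Jensen's inequality again, we may replace $|\Delta_i(\alpha_i)|/B$ by a Bernoulli variable with that conditional mean.

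Given $(x_i,\alpha_i)$, this variable equals one with probability at most $1\wedge(2/B)$. Raising the probability to exactly this value adds conditionally centered terms, and so cannot decrease the expected supremum. Thus

$$\mathcal E\le\frac Bn\,\mathbb E\varphi(N'),\qquad\varphi(j)=j\overline{\mathfrak R}_j,\qquad N'\sim\mathrm{Bin}\big(n,1\wedge(2/B)\big).$$

The function $\varphi$ is nondecreasing and subadditive, so $\mathbb E\varphi(N')\le(1+\mathbb EN'/m)\varphi(m)\le3\varphi(m)$. Since $m\le2n/B$, we obtain $\mathcal E\le6\overline{\mathfrak R}_m$.

Alternatively, move the sum over pairs outside the supremum and apply the same argument to each fixed pair. This gives $\mathcal E\le6\binom{|\mathcal Q|}2\binom K2^{-1}\mathfrak R_m\le12(|\mathcal Q|/K)^2\mathfrak R_m$. Substituting both bounds in (3) proves (b). ∎

**Proof of Proposition 6.** Let $p_1=1/2$ and $p_2=\dots=p_{n+1}=1/(2n)$. The logged query $q_0$ lists $a_0,\dots,a_n$. For $1\le j\le n$, the query $q_j$ lists only $a_j$. With probability $1-1/n$, only $a_0$ is relevant and $W=1$. Otherwise exactly $a_1,\dots,a_n$ are relevant and $W=n$.

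Each ranker moves one query to the front of a fixed order. Each comparison is reversed by at most one ranker, so $d=1$.

The mean utility is $1/2$ for $q_0$ and $1/(2n)$ for every other query. With probability at least $1-e^{-1/2}$, some $a_j$ with $j\ge1$ is clicked, and then $q_j$ has empirical utility at least one. The empirical utility of $q_0$ is below one except with probability $2^{-n}$. The expected regret is therefore at least $\frac38(1-e^{-1/2}-2^{-4})>\frac1{10}$. ∎

Call a pair *discordant* if $S$ and $S'$ order it differently. The next lemma adapts a standard localization argument (see [17]).

**Lemma 9.** *Let $g_S(z)\in[0,b]$ satisfy $\mathbb Eg_S^2\le v$ for all $S\in\mathcal F$. Suppose there are $\lambda_\alpha(z)\ge0$ and $\kappa\ge1$ such that, for all $S,S',z$,*
$$(g_S(z)-g_{S'}(z))^2\le\sum_{\alpha\text{ discordant}}\lambda_\alpha(z),\qquad\mathbb E\sum_{\alpha\subseteq Q(x)}\lambda_\alpha\le\kappa^2v.$$
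*Then $\mathbb E\sup_S|P_ng_S-\mathbb Eg_S|\le C(\sqrt{vs}+bs)$, where $s=d\log(e\kappa)/n$.*

**Proof.** Put $H^2=P_n\sum_\alpha\lambda_\alpha$ and $\hat v=\sup_SP_ng_S^2+H^2/\kappa^2$. Apply (H) to the measure that weights $(x_i,\alpha)$ in proportion to $\lambda_\alpha(z_i)$. The $L_2(P_n)$ entropy of $\{g_S\}$ at radius $\zeta$ is then at most $Cd\log(e+H/\zeta)$. This also holds trivially when $H=0$.

Since $H\le\kappa\sqrt{\hat v}$, Dudley's integral over $(0,\sqrt{\hat v}]$ gives

$$A:=\mathbb E\sup_S\Big|\frac1n\sum_i\sigma_ig_S(z_i)\Big|\le C\sqrt{s\,\mathbb E\hat v}.$$

Symmetrization and contraction give $\mathbb E\hat v\le2v+8bA$. Solving for $A$ and symmetrizing once more completes the proof. ∎

**Proof of Theorem 7.** Let $\mu_k(S)$ be the mean of $f_{k,S}$ with $u$ in place of $\hat u$. Summation by parts shows that $U_w(S)-\sum_k\chi_k\beta_k\bar k\mu_k(S)$ does not depend on $S$.

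Fix $k$ and drop it from the subscripts. Put

$$\kappa=K/\bar k,\quad s=d\log(e\kappa)/n,\quad\varepsilon=\Psi(s),\quad\tau=\varepsilon/s,\quad m=\lceil C_0ns\rceil.$$

Regret is at most twice the uniform error of the objective, so it suffices to show

$$\mathbb E\sup_S|T_m(f_S)-\mu(S)|\le C\varepsilon. \tag{4}$$

*The clipped part.* Let $Y_q=\hat u(q)\wedge\tau$. Let $h_S$ be the average of $Y_q$ over the set $A_S$ of $\bar k$ queries that defines $f_S$. If $|A_S\setminus A_{S'}|=j\ge1$, then

$$h_S-h_{S'}=\frac1{j\bar k}\sum_{q\in A_S\setminus A_{S'}}\ \sum_{q'\in A_{S'}\setminus A_S}(Y_q-Y_{q'}).$$

All $j^2$ pairs in this sum are discordant. By Cauchy–Schwarz and Proposition 4, Lemma 9 applies with $\lambda_{\{q,q'\}}=(Y_q^2+Y_{q'}^2)/\bar k^2$, $v=\varepsilon\tau$ and $b=\tau$. Also $|\mathbb Eh_S-\mu(S)|\le\varepsilon$. Therefore

$$\mathbb E\sup_S|P_nh_S-\mu(S)|\le C\varepsilon. \tag{5}$$

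*The remainder.* Here we smooth the cutoff. Let $X_q=(\hat u(q)-\tau)_+$, and let $j_S(q)$ be the position of $q$, counted from the end of the list that contains $A_S$. Define

$$\phi(j)=1\wedge(2-j/\bar k)_+,\qquad g_S=\frac1{\bar k}\sum_q\phi(j_S(q))X_q.$$

Then $h_S\le f_S\le h_S+g_S$, and so

$$P_nh_S-m\tau/n\le T_m(f_S)\le P_nh_S+T_m(g_S). \tag{6}$$

Since $ns\ge1$, we have $m\tau/n\le(C_0+1)\varepsilon$. It remains to bound $\mathbb E\sup_ST_m(g_S)$.

Proposition 4 gives $\mathbb Eg_S\le2\varepsilon$ and $\mathbb E\sup_Sg_S\le\kappa\varepsilon$. The displacement $|j_S(q)-j_{S'}(q)|$ is at most the number of discordant pairs containing $q$. Hence

$$|g_S-g_{S'}|\le\bar k^{-2}\sum_{\{q,q'\}\text{ discordant}}(X_q+X_{q'}).$$

Numbers in $[0,1]$ satisfy $(a-a')^2\le|a-a'|$. So Lemma 9 applies to $1\wedge(g_S/t)$, with $b=1$, $v=2\varepsilon/t$ and $\lambda_{\{q,q'\}}=(X_q+X_{q'})/(t\bar k^2)$.

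Let $Z_t=\sup_S\sum_i1\wedge(g_S(z_i)/t)$. For $t\ge\tau$ we have $\varepsilon/t\le s$. The lemma and the bound on $\mathbb E\sup_Sg_S$ give, for a universal $C_1\ge1$,

$$\mathbb EZ_t\le ns\min\{C_1,\ \kappa\tau/t\}.$$

Set $C_0=e^2C_1$. Apply (SB) with $e^\lambda=m/\mathbb EZ_t\ge e^2$, the case $\mathbb EZ_t=0$ being trivial. For $t\ge\tau$,

$$\mathbb E(Z_t-m)_+\le\mathbb Ee^{\lambda(Z_t-m)}\le\Big(\frac{e\,\mathbb EZ_t}m\Big)^m\le e^{2-m}\Big(\frac{\kappa\tau}t\Big)^2\le\frac{\tau^2}{t^2},$$

where the last step uses $m\ge2\log(e\kappa)$. Finally,

$$nT_m(g_S)=\int_0^\infty\big(\#\{i:g_S(z_i)>t\}-m\big)_+dt\le\tau Z_\tau+\int_\tau^\infty(Z_t-m)_+\,dt.$$

Thus $\mathbb E\sup_ST_m(g_S)\le C_1s\tau+\tau/n\le(C_1+1)\varepsilon$. Together with (5) and (6), this proves (4). ∎

### A.2 Lower Bounds

We use Assouad's hypercube method. The next lemma realizes the required utilities in the click model. Throughout, $\Psi$ is computed from $\nu$.

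**Lemma 10.** *Fix an integer $G\ge1$ and $\eta\in(0,1/2]$. Fix finitely many positive integers $\ell_1<\ell_2<\cdots$ such that $\varepsilon_t=\Psi(G\ell_t/n)$ satisfies $\varepsilon_{t+1}\ge2\varepsilon_t$. Declare each of $K$ candidates neutral or active, with at least one neutral. Give each active candidate a label $(t,v)$ with $v\in\{\pm1\}^{\ell_t}$. Let $x=(g,y)$, where the group $g$ is uniform on $[G]$ and $y\sim\nu$ is independent of it.*

*There are a system and relevance functions, indexed by $\theta=(\theta_{g,t})$ with $\theta_{g,t}\in\{\pm1\}^{\ell_t}$, such that $W\le y$ and the following hold.*

(i) *The gain $u(x,q)-1/8$ is zero for neutral candidates. For label $(t,v)$ it equals*
$$\frac\eta8\,\delta_t(y)\,\frac{\langle v,\theta_{g,t}\rangle}{\ell_t},\qquad\text{where }\delta_t\ge0\text{ and }\varepsilon_t/2\le\mathbb E\delta_t\le\varepsilon_t.$$

(ii) *For uniform $\theta$, the posterior mean of any one bit given the log has expected absolute value at most $\sqrt2\,\eta$.*

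**Proof.** Let $\tau_t=n\varepsilon_t/(G\ell_t)$, which is nonincreasing by Proposition 4(c). Put

$$\delta_t(y)=1\wedge(y/\tau_t)-1\wedge(y/\tau_{t-1}),$$

omitting the second term for $t=1$. Then $\delta_t\ge0$, $\sum_t\delta_t\le1$, and $\mathbb E\delta_t=\varepsilon_t-\varepsilon_{t-1}$, with $\varepsilon_0=0$.

Let $\Omega=\prod_t(\{\pm1\}\times[\ell_t])$ and $J=|\Omega|$. For each $\omega=(\xi_t,\iota_t)_t\in\Omega$, create two documents $a_{\omega,\pm}$ with

$$r(x,a_{\omega,\pm})=\frac12\Big(1\pm\eta\sum_t\delta_t(y)\,\xi_t\,\theta_{g,t,\iota_t}\Big)\in\Big[\frac14,\frac34\Big].$$

Divide the positions into pages of length $2J$. Each position on page $i\ge1$ has propensity $2^{-i}/(2J)$. A candidate with label $(t,v)$ lists the $J$ documents $a_{\omega,\xi_tv_{\iota_t}}$ on page one. Averaging over $\omega$ cancels the other levels and gives the stated gain.

Let $b=2^{\lfloor\log_2y\rfloor}\ge2$. The neutral queries at $y$ list all $2J$ documents on page $1+\log_2b$, or omit them if $y=\infty$. Their first page holds $2J$ new documents of relevance $\frac14-\frac1{2b}$. Intermediate pages hold irrelevant documents. Their utility is $\frac12(\frac14-\frac1{2b})+\frac1{4b}=\frac18$. The logged query is neutral, so $W\le b\le y$.

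For (ii), flip one bit of $\theta_{g,t}$. In group $g$, this changes $2J/\ell_t$ relevances by $\eta\delta_t(y)$ and leaves the probability of no click unchanged. Given $(g,y)$, the $\chi^2$-divergence between the two click laws is at most

$$\frac{2J}{\ell_t}\cdot\frac{4\eta^2\delta_t^2}{4Jb}\le\frac{4\eta^2\delta_t^2}{\ell_t\,y}\le\frac{4\eta^2\delta_t}{\ell_t\tau_t}.$$

The Kullback–Leibler divergence between the two logs is thus at most $4n\eta^2\varepsilon_t/(G\ell_t\tau_t)=4\eta^2$. By Pinsker's inequality and convexity, the two mixtures obtained by fixing this bit are within $\sqrt2\,\eta$ in total variation. That distance equals the quantity in (ii). ∎

**Proof of Theorem 8.** Let $\Gamma_k(S)$ be the total gain of the first $k$ queries of $S$, averaged over $x$. Up to a term independent of $S$, we have $U_w(S)=\sum_k\beta_k\Gamma_k(S)$. We draw $\theta$ uniformly and compare the learner's output $\hat S$ with a ranker $S_\theta$. The class is $\mathcal F=\{S_\theta\}$.

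*Step 1: one level.* Take $\ell_1=1$ and $\eta=1/2$, with $\lfloor K/2\rfloor$ active candidates labeled $(1,+1)$. In group $g$, let $S_\theta$ put the active block first if $\theta_{g,1}=1$ and last otherwise. The order within each block is fixed. This class has $2^G$ members, so its dimension is at most $G$.

The number of active candidates among the first $k$ ranges over an interval of length $\bar k$. Since $\mathbb E\theta=0$, we may center this number at the midpoint. With $\gamma=\mathbb E\delta_1/16$, Lemma 10 gives $\mathbb E\Gamma_k(S_\theta)=\gamma\bar k/2$ and $\mathbb E\Gamma_k(\hat S)\le\gamma\bar k/(2\sqrt2)$. The expected regret is therefore at least

$$c\,\Psi(G/n)\sum_k\beta_k\bar k. \tag{7}$$

*Step 2: part (b).* Let $\nu$ be the point mass at $B$, and let $M=\lfloor\rho/K\rfloor$. Create $M$ disjoint active blocks and $M$ disjoint neutral blocks, using $MK\le\rho$ queries. Take $G=\min\{d,d_0M^2\}$. Assign each group one block of each kind, using each combination at most $d_0$ times.

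A pair within a block has a fixed order, and a pair across blocks occurs in at most $d_0$ groups. Both dimension constraints therefore hold. For the pairwise weights, $\sum_k\beta_k\bar k=2\lfloor K^2/4\rfloor/\binom K2\ge1$. Since $M\ge\rho/(2K)$, (7) proves (b).

*Step 3: a tree of candidates.* For (a), take $G=d$ and write $\psi(\ell)=\Psi(d\ell/n)$. Split $\mathcal M$ into the terms with $k\le K/16$, those with $K-k\le K/16$, and the rest. One part is at least $\mathcal M/3$. If it is the last, then (7) suffices, because there $\Lambda_k\le4$ and $\psi(\Lambda_k)\le2\psi(1)$. Suppose next that it is the first, with $K\ge16$.

Let $\ell_1=1$, and let $\ell_{t+1}$ be the least integer with $\psi(\ell_{t+1})\ge2\psi(\ell_t)$. Keep the levels that exist and satisfy $16^{\ell_t}\le K$. Proposition 4(c) gives $\ell_{t+1}\ge4\ell_t$.

A node at level $t$ is a sequence $(v_1,\dots,v_t)$ with $v_i\in\{\pm1\}^{\ell_i}$. Give it $\lfloor K16^{-\ell_t}\rfloor$ active candidates, all labeled $(t,v_t)$. Level $t$ has at most $4^{\ell_t}$ nodes, and hence $K_t\le K4^{-\ell_t}$ candidates. This uses at most $K/3$ candidates in total, and the others are neutral. By symmetry in $v_t$, the gains at each level sum to zero.

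In group $g$, call a candidate *matched* if its node is $(\theta_{g,1},\dots,\theta_{g,t})$. Fix a priority order on the active candidates in which deeper levels have higher priority. The ranker $S_\theta$ lists the matched candidates in decreasing priority, then the neutral ones in a fixed order, then the unmatched ones in increasing priority.

An active candidate precedes a neutral or lower-priority one exactly when it is matched. Within a group, any two matching events are nested or disjoint. So no two comparisons from one group are shattered, and the class has dimension at most $d$.

*Step 4: the value of $S_\theta$.* For $k\le K/16$, let $\ell=\lfloor\log_{16}(K/k)\rfloor$, and let $t$ be the last level with $\ell_t\le\ell$. Then $\psi(\ell)<2\varepsilon_t$ and $\Lambda_k\le9\ell$, so $\psi(\Lambda_k)\le6\varepsilon_t$.

The matched node at level $t$ has at least $k$ candidates. Hence the first $k$ positions hold matched candidates of level at least $t$, and

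$$\Gamma_k(S_\theta)\ge\eta k\varepsilon_t/16\ge\eta k\,\psi(\Lambda_k)/96.$$

To handle the other values of $k$, choose the priorities uniformly at random within each level. The unmatched candidates of a level have nonpositive total gain and fill their positions in random order. The mean gains along the list are thus first nonnegative, then zero, then nonpositive, and they sum to zero. So every $\Gamma_k(S_\theta)$ has nonnegative mean. Some fixed priority order therefore satisfies

$$\mathbb E\sum_k\beta_k\Gamma_k(S_\theta)\ge\eta\mathcal M/288. \tag{8}$$

*Step 5: the value of the learner.* Given the log, we may replace the gains by their posterior means. These still sum to zero, so the sum over the first $k$ candidates is minus the sum over the last $K-k$. Using the shorter of the two sums, Lemma 10 gives

$$\mathbb E\Gamma_k(\hat S)\le\eta^2\sum_t\varepsilon_t\min\{\bar k,K_t\}.$$

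The levels with $\ell_t\le\Lambda_k$ have $\sum\varepsilon_t\le2\psi(\Lambda_k)$, because $\varepsilon_t$ at least doubles at each level. For the other levels, $K_t\le\bar k(e/4)^{\ell_t}$ and $\varepsilon_t\le\sqrt{\ell_t}\,\psi(\Lambda_k)$. Since $\sum_\ell\sqrt\ell\,(e/4)^\ell<\infty$, we conclude that

$$\mathbb E\sum_k\beta_k\Gamma_k(\hat S)\le C\eta^2\mathcal M.$$

Subtracting this from (8) and taking $\eta$ to be a small universal constant gives regret at least $c\mathcal M$.

If instead the terms with $K-k\le K/16$ contribute at least $\mathcal M/3$, use the labels $(t,-v_t)$ and reverse every $S_\theta$. This turns $\Gamma_k(S_\theta)$ into $\Gamma_{K-k}(S_\theta)$ and leaves Step 5 unchanged, so the same bound follows.

*Step 6: binary relevances.* Append to the context a uniform identifier $j\in[H]$, which $\mathcal F$ ignores. Draw independent uniform variables $V_{j,a}\in[0,1]$ and use the relevances $\mathbf 1\{V_{j,a}<r(x,a)\}$. This does not increase $W$ or either dimension.

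The $n$ logged identifiers and the test identifier are distinct except with probability at most $(n+1)^2/H$. When they are distinct, averaging over the $V_{j,a}$ recovers the original law of the log and the original test utilities. For large $H$, the average regret is therefore at least half of the bounds above. Some realization of $\theta$ and the $V_{j,a}$ attains at least this average. ∎
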